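\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\title{How Many Mini-batch Mappings Are Correct?\\ A Sharp Law for Mini-batch Partial Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mini-batch optimal transport (m-OT) creates \emph{misspecified mappings}, which are pairs that the optimal plan of the full problem does not use. Mini-batch partial optimal transport (m-POT) was designed to remove them by transporting only a fraction $s$ of each mini-batch. We ask how many mini-batch mappings are guaranteed to be correct, and we give the exact answer. For every $n\times n$ cost matrix, the cheapest $k$-matching of a random $m\times m$ submatrix contains at least $r\geq1$ correct mappings with probability at least $\binom{n-r}{k-r}\binom{n}{2m-k}/\binom{n}{m}^2$. One matrix attains equality for all $m$, $k$ and $r$. Consequently, the least possible correct mass of m-OT is $1/(n-m+1)$. For $n\geq 2m$, m-POT keeps a constant share of this guarantee only when $1-s=\mathcal{O}(m^{-1/2})$. For the squared Euclidean cost, the worst case of m-OT is attained asymptotically in the plane but not on the line. Finally, we identify a setting in which partial transportation provably helps. If the correct pairs are the cheapest ones and $1\ll m\ll n$, the worst-case fraction of the available correct pairs that m-POT recovers tends to $1-s$, whereas it is about $1/m$ for m-OT.
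\end{abstract}

\section{Introduction}
\label{sec:intro}

Optimal transport (OT) is a standard loss in generative modeling \citep{genevay} and domain adaptation \citep{damodaran}. In these applications the $n\times n$ cost matrix is too large to store. One therefore solves OT between random subsets of $m$ source points and $m$ target points and averages the resulting plans. This procedure, called mini-batch OT (m-OT), was formalized by \citet{fatras20}.

The averaged plan puts mass on pairs that the full optimal plan does not use. To reduce this effect, \citet{fatras21} relaxed the marginal constraints inside each mini-batch. \citet{nguyen} called such pairs \emph{misspecified mappings} and proposed mini-batch partial OT (m-POT), which moves only a fraction $s$ of the mass. They counted correct and misspecified mappings in small examples, and they reported gains in several applications. Their theory shows that m-POT concentrates around its own average, but it does not compare that average with the full optimal plan.

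This leaves a basic question: \emph{how many of the mappings produced by m-OT and m-POT must be correct?} Deleting a single source point and a single target point can change every edge of an optimal matching, and a mini-batch deletes almost all of the points. It is thus not even clear that m-OT does as well as pairing the points at random.

\textbf{Contributions.} We answer the question exactly, with no assumption on the cost.

1. We find the stochastically smallest distribution of the number of correct mappings in a mini-batch (Theorem~\ref{thm:main}). It gives the least possible correct mass for every $n$, $m$ and $s$. The value for m-OT is $1/(n-m+1)$. For fixed $s<1$ it is smaller by a factor exponential in $m$.

2. We show that this behavior already occurs for the squared Euclidean cost in low dimension (Theorem~\ref{thm:euclid}). On the line, m-OT always has correct mass of order at least $\sqrt m/n$. In the plane, the universal bound is asymptotically attained, including its constant.

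3. We prove that the comparison is reversed when the correct pairs are the cheapest entries of the cost matrix (Theorem~\ref{thm:separated}), as they are in the motivating example of \citet{nguyen}. In this class m-POT improves on the worst case of m-OT by a factor of order $(1-s)m$, and our bound is asymptotically sharp.

\textbf{Organization.} Section~\ref{sec:background} defines the mini-batch plans and their correct mass, and reviews related work. Section~\ref{sec:main} states the results, and Section~\ref{sec:numbers} evaluates them on examples. We close with a discussion in Section~\ref{sec:discussion}. All proofs are in the Appendices.

\textbf{Notation:} We write $[n]=\{1,\ldots,n\}$, and $\binom{a}{b}=0$ unless $0\leq b\leq a$. Source points index rows and target points index columns. A \emph{$k$-matching} is a set $M$ of $k$ entries, also called edges, in distinct rows and distinct columns. Its cost is the sum of these entries, and $\row(M)$ and $\col(M)$ are the rows and columns that it covers. We abbreviate $A\cup\{v\}$ and $A\setminus\{v\}$ by $A+v$ and $A-v$. The letter $k$ always denotes a number of matched pairs, never a number of mini-batches.

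\section{Background}
\label{sec:background}

We first recall partial optimal transport and its mini-batch version. We then define the quantity that we study.

\subsection{Mini-batch Partial Optimal Transport}

Let $\mu_n$ and $\nu_n$ be uniform on $x_1,\ldots,x_n$ and $y_1,\ldots,y_n$, and let $C\in\RR^{n\times n}$ be the cost matrix. For $m$-subsets $I,J\subseteq[n]$ and $0<s\leq1$, a \emph{partial plan} is a nonnegative matrix supported on $I\times J$, with row and column sums at most $1/m$ and total mass $s$. Let $\pi^s_{I,J}$ be a partial plan that minimizes $\langle C,\pi\rangle$.

\begin{definition}[Full mini-batch plan; \citealp{nguyen}]
Let $I$ and $J$ be independent uniform $m$-subsets of $[n]$. The m-POT plan is $\pi^{\text{m-POT}^s}=\EE[\pi^s_{I,J}]$. The m-OT plan is the case $s=1$.
\end{definition}

This is the expectation of the plan obtained from any finite number of such mini-batches.

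\subsection{Correct and Misspecified Mappings}

\begin{definition}[Correct mass]
A pair $(i,j)$ is \emph{correct} if it belongs to some cheapest $n$-matching of $C$, and \emph{misspecified} otherwise. Let $Z$ be the set of correct pairs. The \emph{correct mass} of m-POT is
\[
\rho_s(C)=\sum_{(i,j)\in Z}\pi^{\text{m-POT}^s}_{ij}.
\]
We write $N_k(I,J)$ for the number of correct pairs in a cheapest $k$-matching of $I\times J$. If there are ties, both quantities refer to the least favorable choice.
\end{definition}

By Birkhoff's theorem, $Z$ is the union of the supports of the optimal plans between $\mu_n$ and $\nu_n$. The doubly substochastic matrices with total mass in $[k,k+1]$ form a network flow polytope, whose vertices are the $k$-matchings and the $(k+1)$-matchings. Hence, if $sm=k+\theta$ with $0\leq k<m$ and $0\leq\theta\leq1$, then
\begin{equation}
\label{eq:interp}
\rho_s(C)=\frac{(1-\theta)\,\EE N_k+\theta\,\EE N_{k+1}}{m},\qquad N_0=0.
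\end{equation}
It is therefore enough to study $s=k/m$.

Two reference values are useful when the full optimum is unique. Random pairing has correct mass $1/n$. On the other hand, a mini-batch contains $m^2/n$ correct pairs on average, so $\rho_s\leq m/n$. We call $(n/m)\rho_s$ the \emph{recall}.

\begin{example}
\label{ex:ladder}
Let $x_i=(0,i)$ and $y_j=(1,j+h)$, with the squared Euclidean cost. The correct pairs are $(i,i)$ for every shift $h$, and the m-OT plan does not depend on $h$. For $n=5$ and $h=0$ these are the points that \citet{nguyen} use to motivate m-POT. We will see that m-POT behaves very differently for $h=0$ and for $h\geq n$.
\end{example}

\textbf{Related work:} \citet{fatras20} computed the m-OT plan in closed form on the line. \citet{boite} proved that the expected m-OT plan converges to the population plan as $m\to\infty$, with rates in the semidiscrete case, and \citet{jeon} obtained sharp asymptotics in that case. These results concern $s=1$ and Euclidean costs. For independent exponential costs, the probability that an entry is used by a cheapest $k$-matching is central to the work of \citet{linusson}. Families of matchings indexed by all square submatrices were axiomatized by \citet{ohyoo}. We know of no earlier cost-independent lower bound on $\rho_1$ beyond the trivial value $\binom nm^{-1}$, which comes from mini-batches made entirely of correct pairs.

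\section{Correct Mappings of Mini-batch Partial Optimal Transport}
\label{sec:main}

We treat arbitrary costs in Section~\ref{sub:general}, Euclidean costs in Section~\ref{sub:euclid}, and costs that favor partial transportation in Section~\ref{sub:separated}.

\subsection{Arbitrary Costs}
\label{sub:general}

Define the \emph{staircase matrix} $C^\star$ by
\[
C^\star_{ij}=0\ \text{ for } i<j,\qquad C^\star_{ii}=1,\qquad C^\star_{ij}=n+1\ \text{ for } i>j.
\]
Every $n$-matching other than the diagonal has an edge with $i>j$, so the diagonal is the unique optimum. Adding $n+1$ to all entries changes no plan, and it makes them distances in a metric space.

\begin{theorem}
\label{thm:main}
For every $C\in\RR^{n\times n}$ and all $1\leq r\leq k\leq m\leq n$,
\[
\PP\big(N_k(I,J)\geq r\big)\ \geq\ \binom{n-r}{k-r}\binom{n}{2m-k}\Big/\binom nm^{2}.
\]
For $C=C^\star$, equality holds for all $r$, $k$ and $m$.
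\end{theorem}

For example, a mini-batch of m-OT produces a correct mapping with probability at least $m/n$. Summing over $r$ gives the least possible correct mass. By equation~(\ref{eq:interp}), its values for other $s$ follow by linear interpolation.

\begin{corollary}
\label{cor:mass}
For $s=k/m$,
\[
\rho_s^\star:=\min_{C}\rho_s(C)=\frac{s\,R}{n-k+1},\qquad\text{where}\quad R=\binom nk\binom n{2m-k}\Big/\binom nm^2 .
\]
Moreover, the following hold.
\begin{enumerate}
\item[(a)] $\rho^\star_1=1/(n-m+1)$, and $\rho_s^\star=0$ if and only if $(2-s)m>n$.
\item[(b)] $R\leq\exp\{-m(1-s)^2/(2-s)\}$. If $m\to\infty$, $m/n\to p<1$ and $(1-s)\sqrt m\to z<\infty$, then $\rho_s^\star/\rho_1^\star\to\exp\{-z^2/(1-p)\}$.
\item[(c)] For $C^\star$, no rule that chooses $s$ separately for each mini-batch has correct mass above $\rho_1^\star$, even if the rule knows the full matrix.
\end{enumerate}
\end{corollary}

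The proofs are in Appendix~\ref{app:main}, where the two mini-batches may also have different sizes. The factor $R$ is the probability that the one-sided Kolmogorov--Smirnov statistic between $I$ and $J$ is at least $1-s$. Thus the guarantee survives only while the discarded mass is comparable to the sampling fluctuation.

\textbf{Idea of the proof:} For $C^\star$, correct mappings correspond to visits of a lattice path to its minimum, and the reflection principle counts them. A general matrix has no order along which to reflect. Instead, we write POT as OT with dummy points and reveal the mini-batch one correct pair at a time. The next pair is always the one nearest to a dummy column along an alternating path. If its row is in the mini-batch, it absorbs that dummy column. If its column is in the mini-batch, that column acts as a new dummy. The number of dummies thus follows a lattice path for every cost matrix. When none is left, we count correct mappings by an exchange argument from matroid theory.

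\subsection{Euclidean Costs}
\label{sub:euclid}

The staircase matrix may look artificial. The next theorem shows that low-dimensional geometry does not rule out its behavior.

\begin{theorem}
\label{thm:euclid}
Let $C_{ij}=\|x_i-y_j\|^2$, with distinct source points and distinct target points.
\begin{enumerate}
\item[(a)] For points in $\RR$, we always have $\rho_1(C)\geq 3\sqrt m/(16n)$.
\item[(b)] As $m\to\infty$, uniformly in $n\geq2m$, there are points in $\RR^2$ with
\[
\rho_1(C)=\frac{1+\mathcal O(m^{-1/10})}{n-m+1}.
\]
\item[(c)] In Example~\ref{ex:ladder} with $h\geq n$, we have $\rho_s^\star\leq\rho_s(C)\leq k\rho_s^\star$ for every $s=k/m$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:euclid}. By part (c), a translation of the target can make the correct mass of m-POT exponentially small, although it leaves both the full plan and the m-OT plan unchanged.

\subsection{Separated Costs}
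\label{sub:separated}

We call $C$ \emph{separated} if it has an $n$-matching whose entries are all strictly smaller than all other entries. That matching is then the unique optimum. Example~\ref{ex:ladder} with $h=0$ is separated.

Separation does not improve the worst case of m-OT. Subtracting suitable row and column constants makes $C^\star$ separated (see the proof of Lemma~\ref{lem:reduced}) and does not change its m-OT plan. It does improve the worst case of m-POT.

\begin{theorem}
\label{thm:separated}
Let $\ell=|I\cap J|$, a hypergeometric variable with mean $m^2/n$. For every separated $C$ and all $1\leq k\leq m\leq n$,
\begin{equation}
\label{eq:sep}
\EE N_k\ \geq\ \EE\min\Big\{k,\ \frac{\ell\,(m-k+1)}{m-\ell+1}\Big\}.
\end{equation}
If $m\to\infty$, $m/n\to p$ and $k/m\to s$, where $0\leq p<s\leq1$, then the worst-case recall satisfies
\[
\inf_{C\text{ separated}}\ \frac nm\,\rho_{k/m}(C)\ \longrightarrow\ \frac{1-s}{1-p}.
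\]
\end{theorem}

The proof is in Appendix~\ref{app:separated}. For fixed $m$ and $n\to\infty$, inequality~(\ref{eq:sep}) gives $\rho_{k/m}\geq(m-k+1-o(1))/n$. In this class, transporting less mass guarantees more correct mass in absolute terms.

\section{Numerical Illustrations}
\label{sec:numbers}

In this section we evaluate the bounds at sizes used by \citet{nguyen}. The numbers come from exact counting and from Corollary~\ref{cor:mass}; no model is trained.

\textbf{The five-point example:} Table~\ref{tab:five} takes $n=5$ and $m=3$. With $h=0$, lowering $s$ from $1$ to $2/3$ raises the number of correct mappings from $126$ to $168$, close to the largest possible value. After the target is shifted, the same change lowers it to $26$, one more than the least possible value.

\begin{table}[h]
\centering
\caption{Total number of correct mappings over all $100$ pairs of mini-batches, for $n=5$ and $m=3$.}
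\label{tab:five}
\vskip 0.1in
\begin{tabular}{lccc}
\toprule
 & $s=1/3$ & $s=2/3$ & $s=1$ (m-OT)\\
\midrule
Least possible (Theorem~\ref{thm:main}) & 1 & 25 & 100\\
Example~\ref{ex:ladder} with $h\geq5$ & 1 & 26 & 126\\
Lower bound for separated costs (Theorem~\ref{thm:separated}) & 100 & 160 & 100\\
Example~\ref{ex:ladder} with $h=0$ & 100 & 168 & 126\\
Largest possible with a unique optimum & 100 & 170 & 180\\
\bottomrule
\end{tabular}
\end{table}

\textbf{The role of $s$:} The domain adaptation experiments of \citet{nguyen} include $(m,s)=(500,0.85)$, $(65,0.6)$ and $(72,0.75)$. Over all costs, the ratio $\rho_s^\star/\rho_1^\star$ is below $6\cdot10^{-5}$, $6\cdot10^{-4}$ and $0.03$, respectively. Over separated costs, the corresponding ratio is at least $76$, $27$ and $19$ in the limit $n\to\infty$. At practical values of $s$, the two classes thus give opposite comparisons. Those experiments use learned costs and stratified sampling, so these ratios are not predictions of accuracy.

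\section{Discussion}
\label{sec:discussion}

We have determined how many mini-batch mappings must agree with the full optimal plan. The answer shows that any advantage of m-POT in correct mass depends on the cost. Row and column constants, which OT ignores, can move m-POT from an exponential loss to a guaranteed constant recall.

Our results concern exact solvers, sampling without replacement, and exact agreement of pairs. They suggest three further directions: (i) a sharp law for sampling with replacement and for unbalanced or entropic solvers; (ii) a version that gives credit to nearly correct pairs; (iii) a test of whether subtracting estimated dual potentials from the cost improves m-POT in practice.

\clearpage
\appendix
\begin{center}
{\bf\Large Supplement to ``How Many Mini-batch Mappings Are Correct?''}
\end{center}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:mass}. Appendix~\ref{app:euclid} proves Theorem~\ref{thm:euclid}, and Appendix~\ref{app:separated} proves Theorem~\ref{thm:separated}.

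\section{The Sharp Law for Arbitrary Costs}
\label{app:main}

We prove the following rectangular version. For $1\leq r\leq k\leq\min\{a,b\}$ and $a,b\leq n$,
\begin{equation}
\label{eq:rect}
\#\{(I,J):|I|=a,\ |J|=b,\ N_k(I,J)\geq r\}\ \geq\ \binom{n-r}{k-r}\binom n{a+b-k},
\end{equation}
with equality for $C^\star$. Theorem~\ref{thm:main} is the case $a=b=m$.

\subsection{The lower bound}

We first work with a finite matrix $c$ that is \emph{generic}, meaning that different matchings have different costs. For a row set $A$ and a column set $B$ of equal size, let $M(A,B)$ be the cheapest perfect matching between them. A matching $M$ is \emph{tight} if $M=M(\row(M),\col(M))$. Every subset of a tight matching is tight.

\begin{lemma}
\label{lem:reduced}
If $M$ is tight, there are potentials $\alpha,\beta$ such that the reduced cost $d_{ij}=c_{ij}-\alpha_i-\beta_j$ is zero on $M$ and positive on every other entry. The vectors $\alpha$ for which such a $\beta$ exists form an open set.
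\end{lemma}

\begin{proof}
Since $M$ is the unique optimum on its rows and columns, it remains optimal when a small $\eta>0$ is added to its entries. Linear programming duality gives potentials on these rows and columns with $\alpha_i+\beta_j=c_{ij}+\eta$ on $M$ and $\alpha_i+\beta_j\leq c_{ij}$ off $M$. Decrease each $\alpha_i$ by $\eta$, and give all remaining rows and columns sufficiently negative potentials. A small change of $\alpha$ can be compensated by changing $\beta$ on $\col(M)$.
\end{proof}

The costs $c$ and $d$ induce the same order on matchings that cover the same rows and columns. For the induction we need to allow some rows and columns that belong to every mini-batch.

\begin{definition}[Frame]
A \emph{frame} $(P,Q,E,F)$ consists of disjoint matchings $P,Q$ whose union is a tight matching, a row set $E\supseteq\row(Q)$ disjoint from $\row(P)$, and a column set $F\supseteq\col(Q)$ disjoint from $\col(P)$. The $e=|E|-|Q|$ rows of $E$ and the $f=|F|-|Q|$ columns of $F$ that $Q$ does not cover are \emph{loose}. For $I,J\subseteq P$ with $|I|=k+f$ and $|J|=k+e$, put
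\[
X(I,J)=\big|P\cap M\big(E\cup\row(I),\,F\cup\col(J)\big)\big|.
\]
\end{definition}

\begin{proposition}
\label{prop:frame}
In a frame with $|P|=n$, for all $k\geq0$ and $r\geq1$, the number of such pairs $(I,J)$ with $X(I,J)\geq r$ is at least $\binom{n-r}{k-r}\binom n{k+e+f}$.
\end{proposition}

The next lemma settles the case with no loose column. Inequality~(\ref{eq:exchange}) in its proof is the exchange axiom of valuated matroids \citep{dress}. Step 2 adapts the classical counting of matroid bases by internal activity; see \citet{bjorner}, and \citet{heaton} for linear weights.

\begin{lemma}
\label{lem:base}
Suppose that $f=0$ and $1\leq r\leq k\leq n$. For every $J\subseteq P$ of size $k+e$, at least $\binom{n-r}{k-r}$ of the $k$-sets $I\subseteq P$ satisfy $X(I,J)\geq r$.
\end{lemma}

\begin{proof}
Put $B=F\cup\col(J)$ and $M_I=M(E\cup\row(I),B)$. Let $d$ be a reduced cost for $P\cup Q$, and let $g(I)=d(M_I)$. For $I\neq I'$, the difference $g(I)-g(I')$ is a nonconstant affine function of $\alpha$. By Lemma~\ref{lem:reduced} we may therefore assume that $g$ is injective. Call $v\in I$ \emph{active} if $g(I)<g(I-v+w)$ for all $w\in P\setminus I$. Let $A(I)$ be the set of active elements.

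\textbf{Step 1: active elements belong to $M_I$.} Let $v\in A(I)$ and $S=I-v$. Let $M_0$ have the least reduced cost among matchings of all the rows $E\cup\row(S)$ into $B$. It misses one column $j\in B$. Since $f=0$, this column lies on an edge $w=(i,j)$ of $P\cup Q$.

The row $i$ is not covered by $M_0$, since otherwise we could replace its edge, which has positive reduced cost, by $w$. As $\row(Q)\subseteq E$, it follows that $w\in P\setminus S$. Let $v'$ be the edge of $M_I$ in the row of $v$. Then
\[
d(M_0)+d(v')\leq g(I)\leq g(S+w)\leq d(M_0+w)=d(M_0).
\]
The first inequality uses the minimality of $M_0$, and the second holds because $v$ is active. Hence $d(v')=0$, so $v'=v$. This proves that $X(I,J)\geq|A(I)|$.

\textbf{Step 2: the distribution of $|A(I)|$.} Let $I,I'$ be $k$-sets and $v\in I\setminus I'$. The matchings $M_I$ and $M_{I'}$ cover the same columns. Their alternating path from the row of $v$ therefore ends at the row of some $w\in I'\setminus I$. Exchanging edges along this path gives
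\begin{equation}
\label{eq:exchange}
g(I-v+w)+g(I'-w+v)\leq g(I)+g(I').
\end{equation}

We claim that, for $S\subseteq I$, the set $I$ minimizes $g$ among the $k$-supersets of $S$ if and only if $I\setminus S\subseteq A(I)$. Necessity is clear. For sufficiency, suppose that the minimizer is $I'\neq I$, and take $v\in I\setminus I'$. Then $v\notin S$, so $v$ is active and $g(I-v+w)>g(I)$. Also $I'-w+v\supseteq S$, so $g(I'-w+v)>g(I')$. This contradicts (\ref{eq:exchange}).

Counting the sets $S$ of size $k-t$ now gives
\[
\sum_{|I|=k}\binom{|A(I)|}{t}=\binom n{k-t},\qquad 0\leq t\leq k.
\]
This triangular system determines the distribution of $|A(I)|$. That distribution is thus the same for every injective function satisfying (\ref{eq:exchange}). Identify $P$ with $[n]$ and take the function $I\mapsto\sum_{i\in I}2^i$. Its active set is the longest initial segment of $[n]$ contained in $I$. So exactly $\binom{n-r}{k-r}$ sets have $|A(I)|\geq r$.
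\end{proof}

The second lemma is a shortest alternating path step, as in the Hungarian method.

\begin{lemma}
\label{lem:absorb}
Suppose that $P\neq\emptyset$ and that $y$ is a loose column. There are an edge $z=(i,j)\in P$ and a matching $Q'$, with rows $\row(Q)+i$ and columns $\col(Q)+y$, such that $(P-z)\cup Q'$ is tight.
\end{lemma}

\begin{proof}
Let $d$ be a reduced cost for $M=P\cup Q$. Consider all matchings whose rows are $\row(M)$ and whose columns are $\col(M)+y-j'$ for some $j'\in\col(P)$. Let $M'$ be one of least reduced cost.

The symmetric difference of $M$ and $M'$ contains an alternating path that starts at $y$ and ends with an edge of $P$. Stop this path just after its first edge $z\in P$, and let $M''$ be obtained from $M$ by exchanging edges along the stopped path. Then $M''$ belongs to the family considered and contains $P-z$. Each of its edges with positive reduced cost belongs to $M'$, so $d(M'')\leq d(M')$. Thus $M''$ is also a minimizer, and in particular it is tight. Take $Q'=M''\setminus(P-z)$.
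\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frame}]
We use induction on $n$. Put $\sigma=k+e+f$. We may assume that $r\leq k$ and $\sigma\leq n$, since otherwise the bound is zero. If $f=0$, sum Lemma~\ref{lem:base} over the $\binom n\sigma$ sets $J$.

If $f\geq1$, then $n\geq r+1$. Take $z=(i,j)$ and $Q'$ from Lemma~\ref{lem:absorb}; they do not depend on $(I,J)$. Split the pairs $(I,J)$ into four classes. In each class, $(I-z,J-z)$ describes the same submatrix in a frame with $n-1$ edges in its first component:
\begin{center}
\begin{tabular}{cclcc}
\toprule
$z\in I$ & $z\in J$ & new frame & new $(k,e,f)$ & new $\sigma$\\
\midrule
no & no & $(P-z,Q,E,F)$ & $(k,e,f)$ & $\sigma$\\
yes & no & $(P-z,Q',E+i,F)$ & $(k,e,f-1)$ & $\sigma-1$\\
no & yes & $(P-z,Q,E,F+j)$ & $(k-1,e,f+1)$ & $\sigma$\\
yes & yes & $(P-z,Q',E+i,F+j)$ & $(k-1,e,f)$ & $\sigma-1$\\
\bottomrule
\end{tabular}
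\end{center}
The value of $X$ in the new frame is at most its old value. By induction, the number of pairs with $X\geq r$ is at least
\[
\left[\binom{n-1-r}{k-r}+\binom{n-1-r}{k-1-r}\right]\left[\binom{n-1}{\sigma}+\binom{n-1}{\sigma-1}\right]=\binom{n-r}{k-r}\binom n\sigma. \qedhere
\]
\end{proof}

\begin{proof}[Proof of inequality~(\ref{eq:rect})]
By adding a constant, we may assume that $C\geq0$. We use dummy points as in \citet{chapel}. Add a set $E$ of $e=b-k$ dummy rows and a set $F$ of $f=a-k$ dummy columns. An edge costs $0$ if exactly one of its ends is a dummy, and $1$ if both are. A perfect matching between $E\cup I$ and $F\cup J$ with $t$ edges between dummies has $k+t$ edges in $I\times J$. Hence the cheapest such matchings have $t=0$, and their parts in $I\times J$ are exactly the cheapest $k$-matchings.

Add a small $\eta>0$ to all entries in $Z$, and then make the whole matrix generic by a much smaller perturbation. The cheapest perfect matching $P$ of the perturbed $n\times n$ block is also cheapest for $C$, so $P\subseteq Z$. For each $(I,J)$, the perturbed optimum is an original optimum with the fewest edges in $Z$. Identify each row and each column of $C$ with its edge in $P$. Then $N_k(I,J)\geq X(I,J)$ in the frame $(P,\emptyset,E,F)$. Proposition~\ref{prop:frame} applies, with $k+e+f=a+b-k$.
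\end{proof}

\subsection{Equality for the staircase matrix}

Let $I=\{i_1<\cdots<i_a\}$ and $J=\{j_1<\cdots<j_b\}$. Define
\[
H(t)=|I\cap[t]|-|J\cap[t]|,\qquad q=-\min_{0\leq t\leq n}H(t),\qquad D=\{v\in I\cap J:H(v)=-q\}.
\]
Note that $q\geq\max\{0,b-a\}$. We use the classical reflection principle \citep{gnedenko} in the following form. For an integer $h\geq\max\{0,b-a\}$,
\begin{equation}
\label{eq:reflect}
\#\{(I,J):|I|=a,\ |J|=b,\ q\geq h\}=\binom n{b-h}\binom n{a+h}.
\end{equation}
Indeed, exchanging $I$ and $J$ after the first time that $H=-h$ gives sets of sizes $b-h$ and $a+h$. This is a bijection, because the path of any pair of those sizes ends at $b-a-2h\leq-h$.

Call an edge $(i,j)$ \emph{backward} if $i>j$.

\begin{lemma}
\label{lem:stair}
The largest matchings of $I\times J$ with no backward edge have size $b-q$. Each of them contains $(v,v)$ for all $v\in D$, and one of them has no other diagonal edge. Consequently, every cheapest $k$-matching for $C^\star$ has $|D|$ diagonal edges if $q\geq b-k$, and none otherwise.
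\end{lemma}

\begin{proof}
The rows $I\cap[t]$ and the columns $J\setminus[t]$ meet all non-backward edges, and there are $b+H(t)$ of them. So the size is at most $b-q$. For $v\in D$, the rows below $v$ and the columns above $v$ meet all non-backward edges except $(v,v)$, and there are $b-q-1$ of them. So a matching of size $b-q$ with no backward edge contains $(v,v)$.

Since $H(j_{t+q})\geq-q$, we have $i_t\leq j_{t+q}$ for $1\leq t\leq b-q$. The edges $(i_t,j_{t+q})$ therefore form such a matching. If $i_t=j_{t+q}=v$, then $v\in D$.

If $k<b-q$, the edges $(i_t,j_{t+q+1})$ with $t\leq k$ have total cost zero, so no cheapest matching has a diagonal edge. If $k\geq b-q$, note that one backward edge costs more than all diagonal edges together. A cheapest $k$-matching thus has $b-q$ non-backward edges, and as few diagonal edges as possible subject to this.
\end{proof}

\begin{proof}[Proof of equality in (\ref{eq:rect})]
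By Lemma~\ref{lem:stair}, $\sum_{I,J}N_k(I,J)$ counts the triples $(I,J,v)$ with $q\geq b-k$ and $v\in D$. The path of $(I-v,J)$ has minimum $-q-1$, and it first reaches this value at $v$. The map $(I,J,v)\mapsto(I-v,J)$ is therefore injective. Equation~(\ref{eq:reflect}), with sizes $a-1$ and $b$ and with $h=b-k+1$, gives
\begin{equation}
\label{eq:total}
\sum_{I,J}N_k(I,J)\leq\binom n{k-1}\binom n{a+b-k}.
\end{equation}
On the other hand, $\sum_{r=1}^k\binom{n-r}{k-r}=\binom n{k-1}$, so summing (\ref{eq:rect}) over $r$ gives the reverse inequality. Hence equality holds in (\ref{eq:total}), and in (\ref{eq:rect}) for every $r$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{The least possible correct mass}

\begin{proof}[Proof of Corollary~\ref{cor:mass}]
Summing Theorem~\ref{thm:main} over $r$ shows that the least value of $\EE N_k$ is $\binom n{k-1}\binom n{2m-k}/\binom nm^2$. Since $\binom n{k-1}=\frac k{n-k+1}\binom nk$, we obtain the formula for $\rho_s^\star$ and part (a).

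For part (b), put $e=m-k$. We may assume that $e\leq n-m$, since otherwise $R=0$. Then $R=\gamma(m)\gamma(n-m)$, where $\gamma(u)=\prod_{i=1}^e\frac{u-e+i}{u+i}$. Applying $1+x\leq\exp(x)$ to each factor and to its reciprocal gives
\[
\exp\Big\{-\frac{e^2}{u-e+1}\Big\}\leq\gamma(u)\leq\exp\Big\{-\frac{e^2}{u+e}\Big\}.
\]
This proves the bound on $R$. In the stated limit it gives $R\to\exp\{-z^2-z^2p/(1-p)\}$, while $s(n-m+1)/(n-k+1)\to1$.

For part (c), Lemma~\ref{lem:stair} shows that every cheapest matching of any size has at most $|D|=N_m(I,J)$ correct pairs. Hence every optimal partial plan has correct mass at most $N_m(I,J)/m$.
\end{proof}

\section{Euclidean Costs}
\label{app:euclid}

We use the standard fact that, for a cost equal to $-\xi_i\zeta_j$ up to row and column constants, with $\xi$ and $\zeta$ strictly increasing, the unique cheapest perfect matching is the increasing one.

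\subsection{The line and the shifted example}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}(a)]
Label both point sets in increasing order. Then $\rho_1=\frac1m\sum_{t=1}^m\PP(i_t=j_t)$. The order statistics $i_t$ and $j_t$ are independent and identically distributed, with variance
\[
\frac{t(m+1-t)(n+1)(n-m)}{(m+1)^2(m+2)}\leq\frac{n^2}{4m}.
\]
By Chebyshev's inequality, a set of at most $2n/\sqrt m+1\leq3n/\sqrt m$ integers carries probability at least $3/4$. The Cauchy--Schwarz inequality gives $\PP(i_t=j_t)\geq(3/4)^2\sqrt m/(3n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}(c)]
For $h\geq n$, the cost $1+(j+h-i)^2$ strictly decreases in $i$ and strictly increases in $j$. The cheapest $k$-matching therefore joins the last $k$ rows to the first $k$ columns, in increasing order. If it contains $(v,v)$, then $H(v)=m-k$ and $v$ is among the last $k$ elements of $I$.

Exchange the names of $I$ and $J$. The path of $(I-v,J)$ then reaches $-(m-k+1)$. By (\ref{eq:reflect}), there are $\binom n{k-1}\binom n{2m-k}$ pairs with this property, and each arises from at most $k$ values of $v$. Thus $\rho_s\leq k\rho_s^\star$.
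\end{proof}

\subsection{The plane}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}(b)]
The lower bound is Corollary~\ref{cor:mass}. For the upper bound, we imitate the staircase on most of the points and let a small reservoir take the place of its backward edges.

\textbf{Construction:} Put $\varepsilon=m^{-2/5}$, $n_1=n-\lceil\varepsilon n\rceil$, $L=4n^2$ and $\delta=L^{-n-1}/n$. The indices $i\leq n_1$ are \emph{main}, and the others form the \emph{reservoir}. Set
\begin{align*}
x_i&=(L^i,\,0), & y_i&=-(L^{-i},\,1) &&\text{for } i\leq n_1,\\
x_i&=(\delta(n+1-i),\,n+1), & y_i&=-(\delta i,\,0) &&\text{for } i>n_1.
\end{align*}
For perfect matchings, the squared distance is equivalent to the cost $-\langle x_i,y_j\rangle$, whose values are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & main column $j$ & reservoir column $j$\\
\midrule
main row $i$ & $L^{i-j}$ & $\delta jL^i$\\
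reservoir row $i$ & $n+1+\delta(n+1-i)L^{-j}$ & $\delta^2(n+1-i)j$\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Cheapest matchings:} Let $|I|=|J|$. Write $a_1$ and $b_1$ for the numbers of main rows and main columns in the mini-batch, and $a_2$ for the number of reservoir rows. In this proof put
\[
q=-\min_{0\leq t\leq n_1}H(t),\qquad D=\{v\in I\cap J:H(v)=-q\}.
\]
We claim that, if $q\leq a_2$, the diagonal edges of every cheapest perfect matching are exactly those indexed by $D$.

By Lemma~\ref{lem:stair} and $q\leq a_2$, some perfect matching has no backward edge between main indices. Its cost is less than $n(n+1)+1\leq L$, so no cheapest matching has such an edge. Up to errors in $[0,1/L]$, the remaining edges cost $n+1$ from a reservoir row to a main column, $1$ on the main diagonal, and $0$ otherwise. The errors sum to less than $1$. By Lemma~\ref{lem:stair}, a cheapest matching thus has $b_1-q$ edges between main indices, and its main diagonal edges are indexed by $D\cap[n_1]$. It sends $q$ reservoir rows to main columns, and $q'=H(n_1)+q$ main rows to reservoir columns.

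These $q$ reservoir rows are the last ones. Otherwise a reservoir row $i$ has a main partner $j$, while a row $i'>i$ has a reservoir partner $j'$. Exchanging partners changes the cost by $(i'-i)\delta(\delta j'-L^{-j})<0$. Likewise, the $q'$ reservoir columns are the first ones. Otherwise a reservoir column $j$ has a main partner $i$, while a reservoir column $j'<j$ has a reservoir partner $i'$. Exchanging partners changes the cost by $(j-j')\delta(\delta(n+1-i')-L^i)<0$.

The rest of the reservoir is matched in increasing order, so its $t$-th row goes to its $(q'+t)$-th column. For a reservoir index $v\in I\cap J$, the edge $(v,v)$ is therefore used exactly when $H(v)-H(n_1)=-q'$, that is, when $v\in D$. This proves the claim. Taking $I=J=[n]$ shows that the diagonal is the unique full optimum.

Let $\PP_v$ denote conditioning on $v\in I\cap J$, an event of probability $m^2/n^2$. The claim gives
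\[
\EE N_m\leq\underbrace{\EE|D\cap[n_1]|}_{T_1}+\underbrace{\frac{m^2}{n^2}\sum_{v=1}^n\PP_v(q>a_2)}_{T_2}+\underbrace{\frac{m^2}{n^2}\sum_{v>n_1}\PP_v(v\in D)}_{T_3}.
\]
From now on $m$ is large, and all constants are absolute. The reservoir has at most $2\varepsilon n$ indices.

\textbf{Bound for $T_1$:} Condition on $a_1$ and $b_1$, and put $k_1=\min\{a_1,b_1\}$. By Lemma~\ref{lem:stair} and (\ref{eq:total}), applied on $[n_1]$, the conditional mean is at most $k_1/(n_1-k_1+1)$. Since $n\geq2m$,
\[
T_1\leq\frac m{n_1-m+1}=\frac{(1+\mathcal O(\varepsilon))\,m}{n-m+1}.
\]

\textbf{Bound for $T_2$:} Under $\PP_v$, the sets $I-v$ and $J-v$ are independent uniform $(m-1)$-subsets of $[n]-v$. The mean of $a_2$ lies in $[\varepsilon m-1,2\varepsilon m+1]$. Hoeffding's inequality for sampling without replacement \citep{hoeffding} bounds the probability of a deviation of size $t$ by $2\exp(-2t^2/m)$. Hence $\varepsilon m/2\leq a_2\leq m/2$ outside an event of probability $\exp(-\Omega(\varepsilon^2m))$.

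Equation~(\ref{eq:reflect}) and the bound on $R$ in Corollary~\ref{cor:mass} give $\PP_v(q>\varepsilon m/2)\leq\exp(-\Omega(\varepsilon^2m))$ as well. Thus $T_2\leq(m^2/n)\exp(-\Omega(m^{1/5}))$.

\textbf{Bound for $T_3$:} Fix $v>n_1$, and condition on the reservoir parts of $I$ and $J$. They determine $a_1$, $b_1$ and $h=-H(v)$, while the main parts remain independent and uniform. Suppose that $q=h$ is possible. By (\ref{eq:reflect}), the number of choices of the main parts with $q\geq h$ is $G(h)=\binom{n_1}{b_1-h}\binom{n_1}{a_1+h}$. The conditional probability of $q=h$ is therefore at most
\[
1-\frac{G(h+1)}{G(h)}=\frac{(n_1+1)(a_1-b_1+2h+1)}{(a_1+h+1)(n_1+1-b_1+h)}\leq\frac{3\big(|H(n_1)|+2|H(v)|+1\big)}{a_1+1},
\]
where we used $n_1\geq3m/2$.

Under $\PP_v$ and for $t\geq n_1$, the variable $H(t)$ is the difference of two independent, identically distributed hypergeometric variables of variance $\mathcal O(\varepsilon m)$. Hence the mean of $|H(t)|$ is $\mathcal O(\sqrt{\varepsilon m})$. Also $a_1\geq m/2$ outside the exceptional event above. It follows that $\PP_v(v\in D)=\mathcal O(\sqrt{\varepsilon/m})$, and so
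\[
T_3=\mathcal O(\varepsilon^{3/2}m^{1/2})\,\frac mn=\mathcal O(m^{-1/10})\,\frac mn.
\]
Adding the three bounds and dividing by $m$ completes the proof.
\end{proof}

\section{Separated Costs}
\label{app:separated}

Relabel the columns so that the correct pairs form the diagonal. Then $\ell=|I\cap J|$ is the number of correct pairs available in the mini-batch.

\subsection{The lower bound}

\begin{proof}[Proof of inequality~(\ref{eq:sep})]
If $\ell\geq k$, separation implies that every cheapest $k$-matching is diagonal, so $N_k=k$.

Now fix $1\leq\ell<k$. Take $I'$ and $J$ with $|I'|=m-1$, $|J|=m$ and $|I'\cap J|=\ell-1$. Let $M_0$ be a cheapest $(k-1)$-matching of $I'\times J$. It covers every column $w\in I'\cap J$. Otherwise we could insert $(w,w)$ and lower the cost, deleting the edge in row $w$ if there is one, and any off-diagonal edge if there is none. Hence all $m-k+1$ columns that $M_0$ misses lie in $J\setminus I'$.

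Let $v$ be one of these columns, and consider a $k$-matching of $(I'+v)\times J$ that avoids $(v,v)$. Delete its edge in row $v$ if there is one, and any off-diagonal edge otherwise. The deleted edge costs more than $C_{vv}$, and what remains is a $(k-1)$-matching of $I'\times J$. The matching therefore costs more than $M_0+(v,v)$. So every cheapest $k$-matching contains $(v,v)$.

The triples $(I,J,v)$ with $|I\cap J|=\ell$ and $v\in I\cap J$ correspond bijectively to the triples $(I',J,v)$ with $v\in J\setminus I'$. For each $(I',J)$ there are $m-\ell+1$ choices of $v$, and $(v,v)$ is used for at least $m-k+1$ of them. Thus $\EE[N_k\mid\ell]\geq\ell(m-k+1)/(m-\ell+1)$.
\end{proof}

\subsection{Asymptotic sharpness}

\begin{proof}[Proof of the limit in Theorem~\ref{thm:separated}]
Choose a triple $(I,J,v)$ uniformly subject to $v\in I\cap J$. The recall is the probability that the chosen matching of $I\times J$ contains $(v,v)$. Under this law $v$ is uniform, and $\ell/m\to p<s$ in probability. By (\ref{eq:sep}), the recall is at least the mean of $\min\{k/\ell,(m-k+1)/(m-\ell+1)\}$, which tends to $(1-s)/(1-p)$.

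\textbf{Construction:} Fix $0<\theta<(s-p)/(1-p)$ and put $n_0=\lfloor\theta n\rfloor$. Regard $[n_0]$ as a directed cycle. Set $C_{ii}=0$ for all $i$, set
\[
C_{ij}=\frac{((j-i)\bmod n_0)-1/2}{n^2}\qquad\text{for distinct } i,j\in[n_0],
\]
and set all other entries to $1$. This matrix is separated.

Let $a_0$, $b_0$ and $\ell_0$ be the numbers of elements of $I$, $J$ and $I\cap J$ on the cycle, and let $\ell_1=\ell-\ell_0$. In probability,
\[
(a_0,b_0,\ell_0,\ell_1)/m\to\big(\theta,\ \theta,\ \theta p,\ (1-\theta)p\big).
\]
Since $\theta+(1-\theta)p<s$, the event $\min\{a_0,b_0\}+\ell_1\leq k$ has probability tending to one. In any matching, the entries smaller than $1$ have sum less than $1$. On this event, a cheapest $k$-matching therefore uses as many such entries as possible. In particular, its part on the cycle is a cheapest matching of size $\min\{a_0,b_0\}$ there.

\textbf{Correct mappings on the cycle:} We argue as in the cycle lemma of \citet{dvoretzky}. Assume that $a_0\leq b_0$; the other case follows by transposing the matrix and reversing the cycle. All rows of $I$ on the cycle are then matched on the cycle.

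Suppose that $v\leq n_0$ and that $(v,v)$ is used. No edge $(i,j)$ of the matching has $v$ strictly inside the directed arc from $i$ to $j$, since replacing it and $(v,v)$ by $(i,v)$ and $(v,j)$ would save $1/(2n^2)$. Consequently, every arc that ends at $v$, including the whole cycle, contains more elements of $J$ than of $I-v$.

Fix the pair $(I-v,J)$. There are $b_0-\ell_0+1$ equally likely positions for $v$ on the cycle. Those with the above property cut the cycle into arcs, each with a surplus of at least one column. The total surplus is $b_0-a_0+1$, so there are at most that many such positions. In either case, the conditional probability that $(v,v)$ is used is at most
\[
\frac{|b_0-a_0|+1}{\max\{a_0,b_0\}-\ell_0+1},
\]
which tends to zero in probability. The recall is therefore at most $\PP(v>n_0)+o(1)=1-\theta+o(1)$. Letting $\theta$ increase to $(s-p)/(1-p)$ gives the upper bound $(1-s)/(1-p)$.
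\end{proof}

\end{document}
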